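# Tight Context-Length Dependence of Margin Bounds for Next-Token Prediction under Markovian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the worst-case margin generalization gap of linear next-token prediction depends on the context length. For context length $\rho$ and $n$ training tokens from a mixing Markov source, Kavian, Zaidi and Sefidgaran gave a bound of order $\rho^3/\sqrt n$, and standard blocking gives $\rho/\sqrt n$. We construct sources and learners that force a gap of order $1/\sqrt n+\rho/n$. We then prove a matching upper bound, up to a factor polynomial in the norm-to-margin ratio, the mixing time and logarithms. Thus no power of the context length belongs in the $1/\sqrt n$ term. Even for independent contexts, this is below the optimal distribution-free rate $\sqrt{\rho/n}$, and it requires no assumption on the training error. The lower bounds also show that a context-free leading term must grow at least linearly in the mixing time. Finally, a single self-attention head can have a gap of order $\sqrt{\rho/n}$ on i.i.d. tokens while retaining only one bit about its training set.

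**Index Terms:** Next-token prediction, generalization lower bounds, margins, Markov processes, erasure information, self-attention.

## I. Introduction

A next-token predictor reads the last $\rho$ tokens of a sequence and assigns a score to each possible continuation. Increasing $\rho$ has two statistical effects. The predictor gains parameters, and its training examples become more dependent, since each token appears in $\rho$ consecutive contexts.

Kavian, Zaidi and Sefidgaran [1] quantified these effects for Markovian data. For the linear next-token predictor (LNTP) of [2], [3], with norm-to-margin ratio $K$ and $n$ training tokens, they bound the margin generalization gap by $K^2\rho^3\sqrt{\tau_{\min}/n}$, up to logarithms, where $\tau_{\min}$ is a mixing time. A refinement replaces $\rho^3$ by $\rho^2$ and uses the mixing time of the whole context window. They obtain similar bounds for a self-attention predictor (SANTP), and give no lower bounds. We ask: *when the source is fixed and the context grows, how much of this dependence on $\rho$ is necessary?*

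Classical margin theory gives a first answer. A context has Euclidean norm $\sqrt\rho$, so $n$ independent contexts give a gap of order $K\sqrt{\rho/n}$, up to logarithms [4], [5]. For halfspaces, the optimal distribution-free bound is known from Grønlund, Kamma and Larsen [6] and Larsen and Schalburg [7]. It improves to $K^2\rho/n$ only when the training error is very small, which is rarely the case in next-token prediction. Distribution-dependent margin bounds are studied in [8], and fast agnostic rates through abstention in [9].

For overlapping contexts, blocking [10] turns the classical bound into $K\sqrt{\rho(\rho+\tau)/n}$, where $\tau$ is the mixing time of the source. The loss from blocking is known to be avoidable in long-context least squares [11] and in recovery from random convolutions [12], [13]. Recent work on next-token prediction treats cross-entropy risk for Transformers [14] and for federated training [15]. To our knowledge, none of these results gives a margin bound whose $1/\sqrt n$ term is free of powers of $\rho$.

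This paper makes three contributions.

*First*, we prove lower bounds for LNTP that are explicit in all parameters (Theorem 1). For large dictionaries and long trajectories they read
$$K\sqrt{\frac{\tau\min\{\tau,\rho\}}{n}}+\frac{K^2\tau\rho}{n}.$$
Six tokens already suffice to force a gap of order $1/\sqrt n+\rho/n$.

*Second*, we prove that these examples have the worst possible dependence on $\rho$ and $n$ (Theorem 2). The upper bound holds for every learning algorithm and every division of the $n$ tokens into trajectories.

*Third*, we show that this law fails for self-attention (Theorem 3). The same example attains the refined mutual-information bound of [1] up to a constant.

Our upper and lower bounds differ by a polynomial in $K$, $\tau$ and logarithms, whose degree is large and not optimized. The results concern the margin gap, and we make no claim about the cross-entropy gap.

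Section II fixes the model. Section III states the results and sketches the arguments. Section IV contains the full proofs.

## II. Problem setup

### A. Data generation process

Let $\mathcal D$ be a dictionary of $d\ge2$ tokens, with one-hot codes $e_z\in\mathbb R^d$. A *source* is a process $Z_t=\varphi(X_t)\in\mathcal D$, where $(X_t)$ is a stationary finite-state Markov chain with transition matrix $P$. This includes Markov sources of any finite order and hidden Markov sources.

**Definition 1 (Mixing time).** For an integer $\tau\ge2$, the class $\mathcal P_\tau$ consists of the sources satisfying
$$\max_{x,x'}d_{\rm TV}\big(P^\tau(x,\cdot),P^\tau(x',\cdot)\big)\le\tfrac12 .$$

The first time at which this inequality holds is within a factor $9$ of the quantity $\tau_{\min}$ of [1], computed for the chain $X$. Remark 2 explains why it must be computed for a Markov state. The memory of the source need not equal the context length of the predictor.

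### B. Supervised learning

The training set $\mathbf S$ consists of $N$ independent trajectories $(Z_{1-\rho},\dots,Z_T)$. Each position $t\in[T]$ supplies a label $Z_t$ and a full context $(Z_{t-1},\dots,Z_{t-\rho})$. We write $n=NT$. The case $T=1$ gives independent contexts. A possibly randomized algorithm maps $\mathbf S$ to a model $W$.

We use the two model classes of [1], with $\|\cdot\|$ the Frobenius norm. The LNTP logits are
$$\sum_{j=1}^\rho M_je_{Z_{t-j}},\qquad \sum_{j=1}^\rho\|M_j\|^2\le C^2 .$$
The SANTP logits are $M_3\sum_{j=1}^\rho\pi_je_{Z_{t-j}}$, where $\pi$ is the softmax of the scores
$$\rho^{-1/2}\langle M_1e_{Z_{t-1}},M_2e_{Z_{t-j}}\rangle,\qquad j\in[\rho],$$
and $\|M_1\|,\|M_2\|\le\sqrt C$, $\|M_3\|\le C$.

### C. Generalization gap

The margin $\eta$ of an example is the logit of its label minus the largest other logit. Let $\hat{\mathbb P}$ denote the average over the $n$ training examples. The margin generalization gap of [1] is
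$$\operatorname{gen}_\theta(\mathbf S,w)=\mathbb P(\eta<-\theta/2)-\hat{\mathbb P}(\eta<\theta/2)=\hat{\mathbb P}(\eta\ge\theta/2)-\mathbb P(\eta\ge-\theta/2).\tag{1}$$
We call the last two events *training success* and *test success*.

Put $K=C/\theta$. Let $\mathcal G$ be the supremum of $\mathbb E[\operatorname{gen}_\theta(\mathbf S,W)]$ over sources in $\mathcal P_\tau$ and algorithms that output an LNTP. Throughout, $c$ denotes a positive universal constant that may change from line to line, $a\wedge b=\min\{a,b\}$, and $|\cdot|$ is the Euclidean norm.

## III. Bounds on the Generalization Gap

### A. Linear next-token prediction: lower bound

**Theorem 1.** *Let $K\ge32$ and $d\ge6$. Then*
$$\mathcal G\ge c\min\left\{1,\ \sqrt{\frac{(\tau\wedge T)\,\big(d\wedge K^2(\tau\wedge\rho)\big)}{n}}+\frac{(d\wedge K^2)\,\rho}{n}\right\}.\tag{2}$$
*If moreover $T\ge\max\{\rho,\tau\}$ and $d\ge9\rho^2n$, then*
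$$\mathcal G\ge c\min\left\{1,\ K\sqrt{\frac{\tau(\tau\wedge\rho)}{n}}+\frac{K^2\tau\rho}{n}\right\}.\tag{3}$$
*The sources used are Markov of order at most $\rho$.*

Appendix B contains the proof.

*Proof sketch.* Examples with margin in $[-\theta/2,\theta/2)$ count against the gap (1), so the constructions must keep margins out of this interval. For the first term, the source emits documents consisting of a repeated cue followed by a repeated answer. The cue fills the relevant part of the context before the answer begins. The learner can then store a bit about the sample at squared norm $\theta^2/(\tau\wedge\rho)$, with no example inside the interval. For the second term, the learner memorizes the contexts that precede a designated token, at squared norm of order $\theta^2/\rho$ each.

### B. Linear next-token prediction: matching upper bound

**Theorem 2.** *There is a universal constant $a$ such that, for $K\ge1$ and $\Lambda=K\tau\log(2d\rho n)$,*
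$$\mathcal G\le\Lambda^a\left(\frac1{\sqrt n}+\frac\rho n\right).$$

**Corollary 1.** *Fix $K\ge32$ and $\tau\ge2$. For all $d\ge6$, $\rho$, $N$ and $T$, up to powers of $\log(2d\rho NT)$,*
$$\mathcal G\asymp\min\left\{1,\ \frac1{\sqrt{NT}}+\frac{\rho}{NT}\right\}.$$

Appendix C contains the proof of Theorem 2.

*Proof sketch.* Split the predictor into a few lags with large weights and a remainder with small weights, as in the analysis of threshold functions [16]. The first part has a short description and contributes $1/\sqrt n$.

Small weights cannot move a margin across $[-\theta/2,\theta/2)$ in one step. If they affect the predictions, some mass $p$ therefore lies in this interval, and (1) subtracts it. The fluctuation they cause is of order $\sqrt{p\rho/n}$, and $\sqrt{p\rho/n}-p\le\rho/(4n)$.

To make this rigorous, we replace the small weights by Gaussian noise in logarithmically many steps, using a small part of the margin at each step. The steps follow nets in a convolution norm, as in [12], with information measured at each scale, as in [18]. A local-dependence expansion from Stein's method [17] controls the drift of a step. Its fluctuation is controlled by erasure information [19]. We make that information small by erasing a small fraction of the data, using the argument behind the area theorem of coding theory [20].

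**Remark 1.** The algorithm may select the model with the largest gap, so Theorem 2 is a uniform bound over the class. The proof applies unchanged when $\theta/2$ is subtracted from all margins. It therefore also bounds the classical gap $\mathbb P(\eta<0)-\hat{\mathbb P}(\eta<\theta)$.

### C. Self-attention next-token prediction

**Theorem 3.** *Let $m\ge1$ be an integer, and suppose $d\ge2m+2$, $K^2\ge19m$ and $C\ge2m\sqrt\rho\log\rho$. There are an i.i.d. source and an algorithm that outputs a SANTP such that $I(\mathbf S;W)\le m\log2$ and*
$$\mathbb E[\operatorname{gen}_\theta(\mathbf S,W)]\ge c\min\left\{1,\sqrt{\frac{m(\rho\wedge T)}{n}}\right\}.$$

Appendix D contains the proof.

*Proof sketch.* Rare tokens occur about once in $4\rho$ positions. The head attends to a marked rare token for as long as it remains in the context, so one random token decides $\rho$ consecutive losses.

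For i.i.d. tokens, the history-state mixing quantity of [1] satisfies $\tilde\tau_{\min}\le4\rho$. Hence, for $T\ge\rho$ and $n\ge m\rho$, Theorem 3 attains the bound $\sqrt{\tilde\tau_{\min}I(\mathbf S;W)/(2n)}$ of [1, Corollary 1] up to a constant.

Taking $m=1$ and $K=5$ shows that Theorem 2 is false for SANTP. The condition on $C$ offsets the factor $\rho^{-1/2}$ in the attention scores, which themselves never exceed $\log\rho$.

### D. Effect of memory (mixing time)

For $\rho\le\tau$, (3) has order $\min\{1,K\sqrt{\rho\tau/n}\}$, which matches the blocking bound up to logarithms. For $\rho>\tau$, its first term stops growing at $K\tau/\sqrt n$. Removing $\rho$ from the leading term therefore has a price: up to logarithms, the factor $\sqrt\tau$ of [1] must become at least $\tau$. We do not know whether (3) has the right powers of $K$ and $\tau$ when $\rho>\tau$.

**Remark 2.** For higher-order sources, mixing between single tokens does not control the gap. Draw one fair bit $b$ per trajectory, and emit triples $(x,y,x\oplus y\oplus b)$ with fresh fair bits $x,y$. This is a non-stationary Markov source of order five. Its tokens are pairwise independent, so the formula for $\tau_{\min}$ applied to tokens gives $4$.

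With $N=1$, a learner reads $b$ from the sample. It gives token $b$ the logit $\theta$ and token $1\oplus b$ the logit $2\theta(Z_{t-1}+Z_{t-2})$. If $3$ divides $T$, its expected training and test success rates are $7/12$ and $1/2$. The gap is $1/12$ however large $T$ is.

## IV. Appendices

### A. Auxiliary results

For independent fair signs $\sigma_i$ and a random variable $Q\ge0$, the Khintchine and Hölder inequalities give
$$\mathbb E\Big|\sum_i\sigma_ia_i\Big|\ge\Big(\frac12\sum_ia_i^2\Big)^{1/2},\qquad \mathbb E\sqrt Q\ge\frac{(\mathbb EQ)^{3/2}}{(\mathbb EQ^2)^{1/2}}.\tag{4}$$

**Lemma 1 (Erasures).** *Let $\xi=(\xi_i)$ be finitely many independent finite-valued variables. Let $\iota$ be jointly distributed with $\xi$ and take at most $e^R$ values. Obtain $\zeta$ from $\xi$ by erasing each coordinate with probability $\epsilon$, independently of everything else.*

*Let $\mathcal N_s$ be index sets, with each index in at most four of them. Let $\mathbb E_s$ average over a fresh copy of $\zeta_{\mathcal N_s}$, keeping $\iota$ and the other coordinates fixed. For functions $Y_s(\iota,\zeta)$, let $\bar Y_s$ be the maximum of $|Y_s|$ over the values of $\zeta_{\mathcal N_s}$. Then*
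$$\Big|\mathbb E\sum_s(Y_s-\mathbb E_sY_s)\Big|\le\Big(\frac{8R}{\epsilon}\,\mathbb E\sum_s\bar Y_s^2\Big)^{1/2}.$$

*Proof.* By independence, $I(\iota;\xi_i\mid\xi_A)=I(\xi_i;\iota,\xi_A)$ increases with the set $A\not\ni i$. For every fixed set $B$, the chain rule therefore gives
$$\sum_{i\in B}I(\iota;\xi_i\mid\xi_{B^c})\le I(\iota;\xi_B\mid\xi_{B^c})\le R.$$
Average this over the erased set $B$. The left side becomes $\epsilon\sum_iI(\iota;\xi_i\mid\zeta_{-i})$. By data processing, $\sum_iI(\iota;\zeta_i\mid\zeta_{-i})\le R/\epsilon$.

The coordinates of $\zeta$ are also independent, so the same monotonicity gives
$$I_s:=I(\iota;\zeta_{\mathcal N_s}\mid\zeta_{\mathcal N_s^c})\le\sum_{i\in\mathcal N_s}I(\iota;\zeta_i\mid\zeta_{-i}).$$
Thus $\sum_sI_s\le4R/\epsilon$. Pinsker's inequality conditional on $(\iota,\zeta_{\mathcal N_s^c})$, followed by Cauchy–Schwarz, gives $|\mathbb E(Y_s-\mathbb E_sY_s)|\le(2I_s\,\mathbb E\bar Y_s^2)^{1/2}$. Sum over $s$ and apply Cauchy–Schwarz again. ∎

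A *filter* is a sequence $V=(V_0,\dots,V_{r-1})$ of $k\times D$ matrices, with $r\ge2$ and $V_j=0$ for all other $j$. Write $(V*x)_t=\sum_jV_jx_{t-j}$, and define
$$\|V\|_\star=\sup\left\{\Big(\sum_s\Big\|\sum_tV_{t-s}^\top a_t\Big\|_\infty^2\Big)^{1/2}:\ \sum_t|a_t|^2\le1\right\}.$$
Let $\operatorname{col}(V_j)$ be the largest Euclidean norm of a column of $V_j$. Then
$$\|V\|_\star\le\sqrt r\,\|V\|,\qquad \sum_j\operatorname{col}(V_j)^2\le k\|V\|_\star^2 .\tag{5}$$
The first bound follows from the triangle inequality over lags. For the second, test with a single coordinate vector $a_0$ and sum over the $k$ coordinates.

**Lemma 2 (Covering).** *Every set of filters of Frobenius norm at most $\kappa$ contains a $\varrho$-net for $\|\cdot\|_\star$ of log-cardinality at most $ck^2\kappa^2r\log^4(rD)/\varrho^2$.*

*Proof.* We use two published results.

- The dual Sudakov inequality [22, Section 3.3]: for any norm, the Euclidean unit ball is covered by $\exp(c(\mathbb E\|\mathsf G\|/t)^2)$ balls of radius $t$ in that norm, where $\mathsf G$ is standard Gaussian.
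- A case of [12, Theorem 4.1]: let $\Phi$ consist of $m\ge cr\log^4n'$ fixed rows of an $n'\times n'$ circulant matrix with standard Gaussian generator. With probability at least $1/2$, $|\Phi b|^2\le2m|b|^2$ for all $r$-sparse $b$.

By the first result and the triangle inequality over rows, it suffices to prove $\mathbb E\|\mathsf G\|_\star\le c\sqrt r\log^2(rD)$ when $k=1$.

By duality, $\|\mathsf G\|_\star$ is the supremum of $|\mathsf G*b|$ subject to $\sum_s\|b_s\|_1^2\le1$. By convexity, we may assume that each $b_s$ has at most one nonzero entry. Cut $\mathbb Z$ into intervals of length $r$. Each output coordinate involves at most two intervals, so at the cost of a factor $\sqrt2$ we may assume that $b$ is supported on $0\le s<r$. Then $b$ is $r$-sparse, $|b|\le1$, and the output is supported on $0\le t<2r$.

Fill in the zero entries of $\mathsf G_j$, $-r<j<2r$, with independent Gaussians. By Jensen's inequality, this can only increase the expected supremum. Place entry $i$ of $\mathsf G_j$ at position $j+3r(i-1)$ of a Gaussian generator of length $n'=\lceil c(rD)^2\rceil$. Our matrix is now a submatrix of $\Phi$ with $m=\lceil cr\log^4n'\rceil$, and $m\le n'$ if the constant in $n'$ is large enough. The supremum therefore has median at most $\sqrt{2m}$. The mean of a Gaussian seminorm is at most a constant times its median [22, Section 3.1]. ∎

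### B. Proof of Theorem 1

Rescale so that $\theta=1$. Each construction reserves a token $o$ that never occurs and whose logit serves as a reference. All unspecified weights are zero.

**1) Cues and answers.** Put
$$h=\tau\wedge\rho,\qquad \ell=\tau\wedge T,\qquad m=\lfloor\min\{(d-2)/4,\ K^2h/13\}\rfloor .$$
There are $2m$ topics $(i,\sigma)\in[m]\times\{\pm\}$, each with its own cue token and answer token.

At every step, with probability $1/\tau$, the source *resets* and starts a document with a fresh uniform topic. A document emits a separator at age $0$, its cue at ages $1,\dots,h$, and its answer afterwards. The state is the topic together with the age capped at $h+1$. Two copies that share their resets agree after the first one, so the source is in $\mathcal P_\tau$. The tokens form a Markov process of order $h$.

For each $i$, the learner selects the sign whose answer is more frequent among the training labels. The row of a selected answer has weight $2/h$ on its cue and on itself, at lags $1,\dots,h$. Row $o$ has weight $1/h$ on all $4m+1$ occurring tokens at these lags. The squared norm is at most $13m/h\le K^2$.

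An answer is always preceded by $h$ tokens of its own topic. Hence selected answers have margin $1$, and every other label has margin at most $-1$. Let $\Xi_i$ be the difference between the training counts of the two answers with index $i$. By symmetry,
$$\mathbb E[\operatorname{gen}_\theta]=\frac1{2n}\sum_{i=1}^m\mathbb E|\Xi_i|.\tag{6}$$

In each trajectory, consider the cells $[t_0,t_0+\ell-1]\subset[T]$ with $t_0\equiv1\pmod{3\tau}$. Their total number lies between $n/(4\ell)$ and $n/\ell$. Call a cell *good* if the last reset up to its end lies in $[t_0-h-\tau,\,t_0-h-1]$. This has probability at least $\frac12(1-1/\tau)^{2\tau}\ge1/32$. A good cell consists of answers, and distinct good cells lie in distinct documents.

Let $B$ count the good cells and $B_i$ those with index $i$. Given $B$, the count $B_i$ is binomial with parameters $(B,1/m)$. Given the resets and indices, the signs of the documents are independent. The two inequalities in (4) give
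$$\mathbb E|\Xi_i|\ge\frac\ell{\sqrt2}\,\mathbb E\sqrt{B_i}\ge\frac\ell{\sqrt2}\,\mathbb E\frac{B/m}{\sqrt{1+B/m}} .$$
Since $B\le n/\ell$ and $\mathbb EB\ge n/(128\ell)$, the gap is at least $c(1+n/(\ell m))^{-1/2}$. This gives the first term of (2).

**2) Memorization.** Put
$$m=\lfloor\min\{(d-2)/2,\ K^2/6\}\rfloor,\qquad p=10^{-3}\min\{1,\rho m/n\}.$$
The tokens are i.i.d. Each equals $*$ with probability $p$ and is otherwise uniform on $[m]\times\{\pm\}$. Encode $(i,\pm)$ as $\pm e_i\in\mathbb R^m$ and $*$ as $0$. Let $s_t\in\mathbb R^{\rho m}$ be the encoded context of training example $t$.

The learner uses the Hebbian rule, as in [21]:
$$w=\frac4\rho\sum_{t:\,Z_t=*}s_t .$$
It replaces $w$ by $0$ if $|w|>K/2$. Row $*$ computes the logit $\langle w,s\rangle$ and has squared norm $2|w|^2$. Row $o$ has weight $1$ on every occurring token at lag $1$. The total squared norm is at most $K^2/2+2m+1\le K^2$.

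Test success requires the label $*$ and $\langle w,s\rangle>0$. By sign symmetry, its probability is at most $p/2$.

Now fix a training example $t$, condition on $Z_t=*$, and put
$$X=\sum_{t'\ne t:\,Z_{t'}=*}\langle s_{t'},s_t\rangle .$$
Given the positions of all stars, $X$ is a sum of inner products between the codes at two distinct positions. Distinct unordered pairs give orthogonal terms. Each pair occurs at most twice, and each term has second moment at most $1/m$. Hence $\mathbb EX^2\le2\rho np/m$. Cross terms also have mean zero in $|w|^2$, so $\mathbb E|w|^2\le16(1+np)/\rho$ before truncation. Markov's inequality gives
$$\mathbb P(|s_t|^2<\rho/2)\le0.002,\qquad \mathbb P(|X|>\rho/8)\le0.128,\qquad \mathbb P(|w|>K/2)\le0.074 .$$
Outside these events, $\langle w,s_t\rangle\ge3/2$, and example $t$ is a training success. The gap is at least $3p/4-p/2=p/4$. Together with the first construction, this proves (2).

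**3) Memorization of documents.** Under the hypotheses of (3), the first construction gives the first term of (3). It also gives the second term if $\tau>\rho$, because $1\wedge\sqrt x\ge1\wedge x$. The second construction gives that term if $\tau<16$. Assume therefore that $16\le\tau\le\rho$.

Use $*$ and $d-2\ge8\rho^2n$ topic tokens. With probability $1/\tau$, the source resets, draws a uniform topic and emits $*$. Otherwise it keeps its topic, emits the topic token if the previous token was $*$, and emits $*$ if it was not. This source has order two and lies in $\mathcal P_\tau$. No two topic tokens are adjacent. Give row $o$ weight $1$ on $*$ at lags $1$ and $2$, so that its logit lies in $[1,2]$.

Let $n_0=\min\{n,\lfloor K^2\rho\tau/21600\rfloor\}$. The learner marks the topic tokens in the contexts of the first $n_0$ examples, taken trajectory by trajectory. If there are more than $K^2\rho/450$ such tokens, it marks none. Row $*$ has weight $15/\rho$ on marked tokens at all lags. The squared norm is at most $2+K^2/2\le K^2$.

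These contexts cover at most $2n_0+\rho$ positions in at most $n_0/T+1$ trajectories. The expected number of documents they meet is at most $3n_0/\tau+\rho/8\le K^2\rho/3600$. The marking is therefore abandoned with probability at most $1/8$.

Every position holds a topic token, follows a topic token, or is a reset. With probability at least $7/8$, a context contains at most $\rho/2$ resets, and then it contains at least $\rho/5$ topic tokens. If these are marked, the logit of $*$ is at least $3$. The label is $*$ with probability at least $1/2$. Thus each of the first $n_0$ examples succeeds with probability at least $1/4$.

Test success requires a marked token in a fresh context. This has probability at most $\rho^2n_0/(d-2)\le n_0/(8n)$. The gap is at least $n_0/(8n)$, which proves (3). ∎

### C. Proof of Theorem 2

Rescale so that $\theta=1$. Write $A\lesssim B$ if $A\le\Lambda^aB$ for a universal $a$, and call a positive quantity *moderate* if it is $\lesssim1$. We choose the deterministic parameters
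$$L,\quad 1/\gamma,\quad k,\quad \kappa,\quad m_*,\quad \lambda,\quad 1/\delta,\quad \bar J,\quad 1/\epsilon$$
in this order. Each depends only on the problem parameters and its predecessors, and each is moderate. The universal constants in $\gamma$, $\delta$ and $\epsilon$ are taken sufficiently small.

**Step 1: Independent variables.** Let $L=\tau\lceil\log_2(4\rho n^2)\rceil$. We treat each residue class of prediction times modulo $L$ separately.

Fix a class, and cut time into blocks of length $L$ that end at times in this class. Extend each trajectory stationarily, so that $\rho$ blocks precede its first prediction block. At most $T+\rho+1$ blocks per trajectory are needed.

The law of $X_{t+L}$ given $X_t$ is within $2^{-L/\tau}$ of stationarity. Hence the states at all block boundaries are jointly within $1/n$ of i.i.d. in total variation. Given these states, the blocks are independent Markov bridges. Replace the boundary states by i.i.d. ones, both in the training set and in an independent ghost set, and define the bridge arbitrarily for impossible endpoints. The expected success counts change by at most a constant.

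Let $\xi_i$ consist of the end state of block $i$ and an independent table of bridges, one for each pair of endpoints. Place the trajectories on disjoint intervals of $\mathbb Z$, inside a larger finite interval. The $\xi_i$ are i.i.d., and block $i$ is a fixed function of $(\xi_{i-1},\xi_i)$.

Let $x_i\in\mathbb R^D$, $D=Ld$, be the concatenated one-hot code of block $i$ minus its mean. Put $\beta=4L$, so that $\|x_i\|_1\le\beta/2$. Let $\mathcal T$ index the prediction blocks, so $|\mathcal T|\le n$. For $t\in\mathcal T$, the label $z_t$ is the last token of block $t$, and the logits are
$$\mu+(W*x)_t .$$
Here the learned model $W$ is written as a filter with $r=\rho+1$ lags, $\|W\|\le K$, and its mean logit vector satisfies $\|\mu\|_\infty\le K\sqrt\rho$.

A prime denotes evaluation on the ghost set with the same model. Since $L$ is moderate, it suffices to prove
$$\sum_{t\in\mathcal T}\Big[\mathbb P(\eta_t\ge\tfrac12)-\mathbb P(\eta_t'\ge-\tfrac12)\Big]\lesssim\sqrt n+\rho .\tag{7}$$

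**Step 2: Few rows.** Let $\gamma=c/(L\sqrt{\log(2dn)})$, and call a row of $W$ *light* if its norm is at most $\gamma$. Let $\mathcal K$ contain all rows that are not light, together with the two light rows with the largest entries of $\mu$ (or all light rows, if there are fewer than two).

Partition the light rows into at most $K^2/\gamma^2+1$ groups, each of total squared norm at most $2\gamma^2$. For each group, draw $q=\lceil3\log(2n)\rceil$ independent *probes*. A probe is the sum of the rows of the group with random signs, replaced by zero if its norm exceeds $4\gamma$.

Let $U$ be the filter whose rows are those in $\mathcal K$ followed by the probes, padded with zero probes to $k=\lceil(q+2)(K^2/\gamma^2+1)\rceil$ rows. Then $\|U\|^2\le\kappa^2:=K^2+16\gamma^2k$. Let $\mu^U$ equal $\mu$ on $\mathcal K$ and zero on the probes. For $u\in\mathbb R^k$, let $G(z,u)$ be the following quantity clipped to $[-1,1]$:
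$$\max\Big\{u_z-\max_{i\in\mathcal K\setminus\{z\}}u_i,\quad 8\max_{i\text{ a probe}}|u_i|-\tfrac12\Big\}.$$
The first entry is read as $-\infty$ if $z\notin\mathcal K$. The function $G$ is $8$-Lipschitz in $\|u\|_\infty$. With $G_t=G(z_t,\mu^U+(U*x)_t)$, we claim that
$$\mathbb P(\eta_t\ge\tfrac12,\ G_t<\tfrac12)\le\frac1n,\qquad \mathbb P(\eta'_t<-\tfrac12,\ G'_t>-\tfrac14)\le\frac1n .\tag{8}$$

For the first claim, fix the data and $W$. Suppose some light row has output larger than $1/8$ in absolute value. Each probe of its group then does so with probability at least $1/2-1/8$. Hence $G_t\ge1/2$, except with probability $(5/8)^q\le1/n$. If there is no such row, a label outside $\mathcal K$ has margin at most $1/4$. In that case $\eta_t\ge1/2$ implies $z_t\in\mathcal K$ and $G_t\ge1/2$.

For the second claim, the ghost data are independent of $W$ and the probes. Apply Hoeffding's inequality to even and odd lags separately. A row of norm at most $4\gamma$ has output exceeding $1/32$ in absolute value with probability at most $4e^{-c/(L\gamma)^2}$. With probability at least $1-1/n$, no light row or probe does so. On that event, $G'_t>-1/4$ forces $z'_t\in\mathcal K$ and a margin above $-1/4$ within $\mathcal K$. Every omitted logit is at most $1/16$ above that of a retained light row other than $z'_t$. Thus $\eta'_t\ge-1/2$, proving (8).

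**Step 3: Smoothing.** Put $c_0=1/256$. Let $m_*$ be the least positive integer with
$$4^{m_*}\ge krD\log(1+2\kappa\beta r/c_0).\tag{9}$$
Let $\bar G(z,\cdot)$ be the convolution of $G(z,\cdot)$ with a product of fixed smooth densities supported in $[-c_0,c_0]$. Then $|\bar G-G|\le8c_0$, and the partial derivatives of $\bar G$ of order at most three are bounded by a universal constant. With $\operatorname{sig}(x)=1/(1+e^{-x})$, define
$$\psi_\alpha(z,u)=\operatorname{sig}\big((m_*+1+\log n)(8\bar G(z,u)-1)+\alpha\big).$$
For $|\alpha|\le m_*+1$,
$$\bar G\ge\tfrac14\ \Rightarrow\ \psi_\alpha\ge1-\tfrac1n,\qquad \bar G\le0\ \Rightarrow\ \psi_\alpha\le\tfrac1n .\tag{10}$$

A dot denotes differentiation in $\alpha$. Since $|\operatorname{sig}''|,|\operatorname{sig}'''|\le\operatorname{sig}'$, there is a moderate $\lambda\ge1$ such that
$$0\le\dot\psi\le1,\qquad \|\nabla^i\psi\|_{\rm op}\le\lambda\dot\psi\quad(i=1,2,3),\qquad \dot\psi(u+v)\le e^{\lambda|v|}\dot\psi(u).\tag{11}$$
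These properties are preserved by translation, by convolution with a probability measure, and by multiplication by a number in $[0,1]$.

**Step 4: Large and small lags.** Put
$$\delta=\frac{c}{\lambda\beta^3\kappa^2\log(4kn)},\qquad J_0=\{0\}\cup\{j:\|U_j\|>\delta\}.$$
Then $|J_0|\le q_0:=1+\kappa^2/\delta^2$. Let $q_1=\lceil4q_0\beta^2\kappa^2/c_0^2\rceil$.

For $i\in[q_1]$, consider the lags at distance $2i-1$ or $2i$ from $J_0$. These sets are disjoint, and each has at most $4q_0$ elements. For some $i$, the filter $U$ has squared norm at most $\kappa^2/q_1$ on this set. Delete these lags. By Cauchy–Schwarz, each output changes by at most $c_0$.

Let $J$ be the set of lags at distance at most $2i-2$ from $J_0$. Then $|J|\le\bar J:=4q_0q_1$, and every other surviving lag is at distance at least three from $J$. Round entries toward zero as follows:

- the part of $U$ on $J$ to multiples of $c_0/(\beta\bar J)$, giving $\hat U$;
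- the other surviving lags to multiples of $c_0/(\beta r)$, giving $V$;
- the vector $\mu^U$ to multiples of $c_0$, giving $\hat\mu$.

With $a_t=\hat\mu+(\hat U*x)_t$, we have
$$\|\mu^U+(U*x)_t-a_t-(V*x)_t\|_\infty\le4c_0 .\tag{12}$$
Moreover, $\|V\|\le\kappa$ and $\max_j\|V_j\|\le\delta$. By (9), $V$ takes at most $\exp(4^{m_*})$ values.

**Step 5: Erasures and Gaussian noise.** Put $\epsilon=c/(\bar J\beta^2\kappa^2\log(4kn))$. Erase each $\xi_i$ independently with probability $\epsilon$, giving $\zeta_i$. The learned model is unchanged.

Set $y_i=(1-\epsilon)^{-2}x_i$ if neither $\zeta_{i-1}$ nor $\zeta_i$ is erased, and $y_i=0$ otherwise. Then $y_i$ is a centered function of $(\zeta_{i-1},\zeta_i)$, and $\|y_i\|_1\le\beta$.

Given $(\xi,V)$, each coordinate of $(V*y)_t-(V*x)_t$ splits by parity into two sums of independent centered terms. The terms are bounded by $\beta\delta$ and have total variance at most $\epsilon\beta^2\kappa^2$. Bernstein's inequality gives
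$$\mathbb P\big(\|(V*y)_t-(V*x)_t\|_\infty>c_0\big)\le1/n .\tag{13}$$

Let $p_J\ge1/2$ be the probability, given $J$, that none of the variables $\zeta_{t-j},\zeta_{t-j-1}$ with $j\in J$ is erased. Let $\chi_t\in[0,1]$ be the indicator of this event divided by $2p_J$. Its average over the erasures is $1/2$. When $\chi_t\ne0$, these variables determine $z_t$ and $a_t$.

For fixed filters, put
$$\Gamma(A,B)=\mathbb E\big[(A*y)_t(B*y)_t^\top\big],\qquad \Gamma(A)=\Gamma(A,A).$$
Let $v_0=c_0^2/(2\log(2kn))$. Round the entries of $\Gamma(V)+\frac12v_0I$ to the nearest multiples of $v_0/(2k)$, and call the result $\Sigma$. Then
$$0\preceq\Sigma-\Gamma(V)\preceq v_0I .\tag{14}$$

Define the *summary* $\Omega=(\mathcal K,J,\hat U,\hat\mu,\Sigma)$. The filter $\hat U$ has at most $(\kappa\beta\bar J/c_0)^2$ nonzero entries, and $\operatorname{tr}\Gamma(V)\le3\beta^2\kappa^2$. Each component of $\Omega$ is therefore specified by a moderate number of indices and grid values, each of moderate bit length. Thus the logarithm of the number of possible summaries is moderate.

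Let $\mathcal V_\Omega$ be the set of filters $A$ that vanish within distance two of $J$ and satisfy
$$\|A\|\le\kappa,\qquad \max_j\|A_j\|\le\delta,\qquad \Gamma(A)\preceq\Sigma .$$
This set is convex and contains $0$ and $V$. For $A\in\mathcal V_\Omega$, define
$$\phi_t(u)=\chi_t\,\mathbb E_{\mathsf g\sim\mathcal N(0,\Sigma-\Gamma(A))}\,\psi_\alpha(z_t,a_t+u+\mathsf g),\qquad F_\alpha(A)=\sum_{t\in\mathcal T}\phi_t\big((A*y)_t\big).$$
For fixed $\alpha$, this is a function of $(\Omega,A,\zeta)$.

When $A=V$, (14) gives $\|\mathsf g\|_\infty\le c_0$ except with probability $1/n$. Together with (12) and (13), this shows that $\bar G(z_t,a_t+(V*y)_t+\mathsf g)$ is within $56c_0<1/4$ of $G_t$, except with probability $2/n$. The same holds on the ghost set. Now (8) and (10) yield
$$\sum_t\mathbb P(\eta_t\ge\tfrac12)\le2\,\mathbb EF_{-m_*-1}(V)+8,\qquad 2\,\mathbb EF'_{m_*+1}(V)\le\sum_t\mathbb P(\eta'_t\ge-\tfrac12)+8 .\tag{15}$$

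**Step 6: Changing the filter.** The next lemma shows that one unit of $\alpha$ pays for a change of filter, up to an error with no power of $n$.

**Lemma 3.** *Let $A^0,A^1\in\mathcal V_\Omega$ be functions of $(\Omega,V)$. Suppose that $\iota=(\Omega,A^0,A^1)$ takes at most $e^R$ values and that $\|A^1-A^0\|_\star\le\varrho$ always. Then*
$$\mathbb EF_\alpha(A^0)-\mathbb EF_{\alpha+1}(A^1)\lesssim R\varrho^2 .$$
*The same holds for $F'$.*

*Proof.* Put $\Delta=A^1-A^0$. For $\sigma\in[0,1]$, let $A=A^0+\sigma\Delta$ and $f(\sigma)=\mathbb EF_{\alpha+\sigma}(A)$. At these parameters, write
$$u_t=(A*y)_t,\qquad h_t=\dot\phi_t(u_t),\qquad H=\sum_{t\in\mathcal T}h_t,\qquad Y_s=\sum_{t\in\mathcal T}\langle\nabla\phi_t(u_t),\Delta_{t-s}y_s\rangle .$$
The derivative of a Gaussian average with respect to its covariance is half the averaged Hessian, also at singular covariances. Hence
$$f'(\sigma)=\mathbb E\Big[H+\sum_sY_s-\sum_t\big\langle\nabla^2\phi_t(u_t),\Gamma(\Delta,A)\big\rangle\Big].\tag{16}$$

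We use the notation of Lemma 1 with $\mathcal N_s=\{s-2,s-1,s,s+1\}$. Put $\omega_j=\sum_{|i-j|\le2}\|A_i\|$, so that $\omega_j\le5\delta$ and $\sum_j\omega_j^2\le25\kappa^2$.

Consider a pair $(t,s)$ with $\Delta_j\ne0$, where $j=t-s$. Since $j$ is at distance at least three from $J$, the function $\phi_t$ does not depend on $\zeta_{\mathcal N_s}$. Its argument $u_t$ depends on these variables only through
$$v=\sum_{|i-s|\le2}A_{t-i}y_i,\qquad |v|\le\beta\omega_j .$$
Changing them moves $u_t$ by at most $2\beta\omega_j\le1/\lambda$. Within this distance of $u_t$, (11) bounds the first three derivatives of $\phi_t$ by $e\lambda h_t$.

*Drift.* We have $\mathbb E_sy_s=0$. For $|i-s|\le1$, both $y_s$ and $y_i$ are functions of $\zeta_{\mathcal N_s}$, so $\mathbb E_s[y_sy_i^\top]=\mathbb E[y_sy_i^\top]$. For $|i-s|\ge2$, both sides vanish. Consequently, the matrices $\Gamma_j:=\mathbb E_s[\Delta_jy_sv^\top]$ depend only on the filters and sum to $\Gamma(\Delta,A)$.

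Expand $\nabla\phi_t$ to first order about $u_t-v$, apply $\mathbb E_s$, and then move the argument of the Hessian back to $u_t$. This gives
$$\Big|\mathbb E_s\langle\nabla\phi_t(u_t),\Delta_jy_s\rangle-\langle\nabla^2\phi_t(u_t),\Gamma_j\rangle\Big|\le c\lambda\beta^3\|\Delta_j\|\omega_j^2h_t .$$
Since $\sum_j\|\Delta_j\|\omega_j^2\le50\delta\kappa^2$, our choice of $\delta$ gives
$$\Big|\sum_s\mathbb E_sY_s-\sum_t\big\langle\nabla^2\phi_t(u_t),\Gamma(\Delta,A)\big\rangle\Big|\le\frac H2 .\tag{17}$$

*Fluctuation.* For any other value of $\zeta_{\mathcal N_s}$, compare each gradient in $Y_s$ with the actual gradient $\nabla\phi_t(u_t)$. We obtain
$$\bar Y_s\le\beta\Big\|\sum_t\Delta_{t-s}^\top\nabla\phi_t(u_t)\Big\|_\infty+2e\lambda\beta^2\sum_t\operatorname{col}(\Delta_{t-s})\,\omega_{t-s}h_t .$$
Note that $\sum_th_t^2\le H$. By the definition of $\|\cdot\|_\star$, the first term has $\ell_2$ norm over $s$ at most $\beta\lambda\varrho\sqrt H$. By (5), $\sum_j\operatorname{col}(\Delta_j)\omega_j\le5\kappa\sqrt k\,\varrho$. Young's convolution inequality then bounds the $\ell_2$ norm of the second term by a moderate multiple of $\varrho\sqrt H$.

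Thus $\sum_s\bar Y_s^2\lesssim\varrho^2H$. Lemma 1 gives
$$\Big|\mathbb E\sum_s(Y_s-\mathbb E_sY_s)\Big|\le\sqrt{B\,\mathbb EH},\qquad\text{where }B\lesssim R\varrho^2 .$$
Combining this with (16) and (17),
$$f'(\sigma)\ge\tfrac12\mathbb EH-\sqrt{B\,\mathbb EH}\ge-B/2 .$$
Integrate over $\sigma$. Lemma 1 permits any joint law of $\iota$ and the data, so the argument also applies to the ghost set. ∎

**Step 7: Chaining.** Put $\varrho_m=2^{-m}\kappa\sqrt r$. For each summary and each $m\in[m_*]$, Lemma 2 provides a $\varrho_m$-net of $\mathcal V_\Omega$ with log-cardinality $\lesssim4^m$. Let $V^{(m)}$ be a net point nearest to $V$. Set $V^{(0)}=0$ and $V^{(m_*+1)}=V$.

For $0\le m\le m_*$, we have $\|V^{(m+1)}-V^{(m)}\|_\star\le2\varrho_m$, using (5) when $m=0$. The triple $(\Omega,V^{(m)},V^{(m+1)})$ ranges over a set of log-cardinality $\lesssim4^m$, using (9) when $m=m_*$. By Lemma 3, each link costs $\lesssim4^m\varrho_m^2\lesssim\rho$ in either direction.

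Move from $V$ to $0$ on the training set, and from $0$ to $V$ on the ghost set, increasing $\alpha$ by one at each link. Since $m_*$ is moderate,
$$\mathbb EF_{-m_*-1}(V)-\mathbb EF_0(0)\lesssim\rho,\qquad \mathbb EF'_0(0)-\mathbb EF'_{m_*+1}(V)\lesssim\rho .\tag{18}$$

It remains to compare $F_0(0)$ with $F'_0(0)$. For a fixed summary, $F_0(0)$ is a sum of at most $n$ terms in $[0,1]$. Each term involves at most $2\bar J$ of the $\zeta_i$, and each $\zeta_i$ enters at most $2\bar J$ terms. The squared bounded-difference coefficients therefore sum to at most $4\bar J^2n$. McDiarmid's inequality and the sub-Gaussian maximal inequality over all summaries give
$$\mathbb EF_0(0)-\mathbb EF'_0(0)\lesssim\sqrt n .\tag{19}$$
Equations (15), (18) and (19) prove (7). Summing over the $L$ residue classes and dividing by $n$ completes the proof. ∎

### D. Proof of Theorem 3

The tokens are i.i.d. With probability $p=1/(4\rho)$, a token is *rare* and uniform on $[m]\times\{\pm\}$. Otherwise it is a blank. One further token $o$ never occurs. A model is specified by a set $A$ of marked tokens, containing one sign for each $i\in[m]$. Hence $I(\mathbf S;W)\le m\log2$.

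Let $\mathbf 1$ be the indicator vector of the $2m+1$ occurring tokens. Take
$$M_1=a_1e_o\mathbf 1^\top,\qquad M_2=a_2e_o\mathbf 1_A^\top,\qquad M_3=\theta e_o\mathbf 1^\top+4\theta e_{\rm blank}\mathbf 1_A^\top,$$
where $a_1a_2=\sqrt\rho\log\rho$ and $\|M_1\|=\|M_2\|$. The norm constraints hold, since
$$\|M_1\|^2=\sqrt{m(2m+1)\rho}\,\log\rho\le C,\qquad \|M_3\|^2\le19m\theta^2\le C^2 .$$

Marked tokens have attention score $\log\rho$, and all others have score $0$. If the context contains a marked token, the marked tokens receive at least half of the attention. Consequently, the margin is at least $\theta$ when the label is blank and the context contains a marked token. In every other case it is at most $-\theta$. The probability of test success does not depend on $A$.

Call a rare token at position $s\in[1-\rho,T-1]$ *isolated* if its trajectory has no other rare token within distance $\rho$. Its sign decides the success of exactly
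$$n_s=\big|\{s+1,\dots,s+\rho\}\cap[T]\big|\le\ell:=\rho\wedge T$$
examples. Let $\Xi_i=\sum\sigma_sn_s$, summed over the isolated tokens $(i,\sigma_s)$ in all trajectories. The learner marks $(i,+)$ if $\Xi_i\ge0$, and $(i,-)$ otherwise.

Condition on the positions and indices of all rare tokens. The signs of the non-isolated ones are independent of $A$. The examples whose context contains no isolated token therefore have the same expected number of successes as under a fixed marking. The other examples gain $\frac12\sum_i\mathbb E|\Xi_i|$ in expectation. Hence (6) holds here as well.

In each trajectory, fewer than $\rho+T$ numbers $n_s$ sum to $\rho T$. By Cauchy–Schwarz, $\sum n_s^2\ge n\rho\ell/2$ over all trajectories. Put
$$\nu=\frac pm\sum n_s^2\ge\frac{n\ell}{8m},$$
and let $Q_i$ be the sum of $n_s^2$ over the isolated tokens with index $i$. A rare token is isolated with probability at least $(1-p)^{2\rho}\ge1/2$, so $\mathbb EQ_i\ge\nu/2$. Dropping the isolation requirement gives $\mathbb EQ_i^2\le\nu^2+\ell^2\nu$. By (4) and (6),
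$$\mathbb E[\operatorname{gen}_\theta]\ge\frac{m}{8n}\cdot\frac{\nu}{\sqrt{\nu+\ell^2}}\ge\frac1{64}\Big(1+\frac n{8m\ell}\Big)^{-1/2},$$
which proves the theorem. ∎
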